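# Large deviation-based tuning over all reversible samplers: a sharp √3 limit for the Wasserstein rate in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milinanni (2024) proposed tuning a Metropolis-Hastings algorithm by maximizing the smallest value of its large deviation rate function outside a ball of radius $\varepsilon$ around the target. In an example, the best choice turned out to be exact sampling. We study this problem over all reversible samplers.

For the 1-Wasserstein ball, we prove that every reversible sampler, on every target in $\mathbb R^d$ with identity covariance, has rate at most $(\sqrt3+o(1))\varepsilon^2/2$ as $d\to\infty$, uniformly for bounded $\varepsilon$. The constant is sharp as $\varepsilon\to0$. On the standard Gaussian, where exact sampling has rate $\varepsilon^2/2$, it is attained by exact Hamiltonian Monte Carlo with integration time $\arccos(\sqrt3-2)$.

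We also treat product targets whose factor has a smooth positive density and a spectral gap. As $d\to\infty$ and $\varepsilon\to0$, the best gain over exact sampling is at most $\sqrt3$, and it exceeds one if and only if the gap lies below the essential spectrum. For the Lévy-Prohorov ball the answer is different: on Gaussian targets, exact sampling is asymptotically optimal as $\varepsilon$ and the largest variance tend to zero.

## 1 Introduction

Markov chain Monte Carlo (MCMC) methods approximate a target distribution $\pi$ by the empirical measure
$$L^n=\frac1n\sum_{i=0}^{n-1}\delta_{X_i}$$
of a Markov chain. Many of them, including Random Walk Metropolis, the Metropolis-adjusted Langevin algorithm and Hamiltonian Monte Carlo (HMC), are of Metropolis-Hastings (MH) type, and their kernels are therefore reversible.

The theory of Donsker and Varadhan (1975, 1976) measures the speed of convergence of $L^n$ by a rate function $I_K$ attached to the kernel $K$. It has been used to study parallel tempering (Dupuis et al., 2012), irreversible Langevin samplers (Rey-Bellet and Spiliopoulos, 2015) and the zig-zag process (Bierkens et al., 2021). Large deviation principles for MH chains on continuous spaces were proved by Milinanni and Nyquist (2024a,b).

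Milinanni (2024) turned this theory into a tuning rule. Within a family of proposals, one maximizes
$$\mathcal R_K(\varepsilon)=\inf\{I_K(\mu):\operatorname{dist}(\mu,\pi)\ge\varepsilon\}.$$
That paper uses the Lévy-Prohorov distance and replaces the problem by computable approximations. For a family of independent proposals on a one-dimensional Gaussian target, these select the proposal $\pi$ itself, that is, exact sampling.

We ask what the rule can achieve when the proposal is unrestricted. Is exact sampling optimal, and if not, by how much can it be beaten? Except in the last item below, we use the 1-Wasserstein distance, so that $\mathcal R_K$ is the rate for the worst Lipschitz observable.

- **A limit for every target** (Theorem 7). If $\pi$ has identity covariance on $\mathbb R^d$, every reversible kernel satisfies $\mathcal R_K(\varepsilon)\le(\sqrt3+o(1))\varepsilon^2/2$ as $d\to\infty$. This is uniform in $\pi$, $K$ and bounded $\varepsilon$, and needs no other assumption on $\pi$. Theorem 3 gives the corresponding bound for asymptotic variances, with an explicit error.
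- **Sharpness** (Theorem 9 and Corollary 2). On the standard Gaussian, exact HMC with integration time $\arccos(\sqrt3-2)\approx1.842$ has rate at least $\sqrt3\,\varepsilon^2/2-C\varepsilon^3$ in every dimension. As $d\to\infty$ and $\varepsilon\to0$, every asymptotically optimal reversible sampler for this target turns the state by the same angle, about $105.5^\circ$, per step.
- **When exact sampling is optimal** (Theorem 10). Let $\pi=\rho^{\otimes d}$, where $\rho$ has a smooth positive density and a spectral gap. As $d\to\infty$ and $\varepsilon\to0$, the optimal gain over exact sampling is at most $\sqrt3$. It exceeds one if and only if the gap lies below the essential spectrum.
- **The Lévy-Prohorov ball** (Theorem 12). For Gaussian targets in any dimension, exact sampling is asymptotically optimal among reversible samplers as $\varepsilon$ and the largest variance tend to zero.

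Improving on exact sampling through negative correlation is an old idea (Adler, 1981; Barone and Frigessi, 1990; Green and Han, 1992). The closest earlier result that we know is due to Frigessi, Hwang and Younes (1992). On a finite space, they found the reversible chain with the smallest worst-case asymptotic variance over observables of unit variance. The gain in that problem disappears as the space grows.

It is also known that tuning HMC for means can harm the estimation of second moments (Hoffman et al., 2021; Riou-Durand and Vogrinc, 2022). We show that every reversible sampler faces this conflict in high dimension, and we find its sharp form. Lower bounds on $I_K$ by a Wasserstein distance are transport-information inequalities in the sense of Guillin et al. (2009). Concentration bounds that use only a contraction rate, as in Joulin and Ollivier (2010), do not detect the sign of the correlation.

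The constant $\sqrt3$ comes from balancing two observables. If linear observables have one-step correlation $m$ on average, reversibility forces one of them to have asymptotic variance at least $\frac{1+m}{1-m}$. In high dimension there are also 1-Lipschitz observables with variance about $1/2$ and correlation at least about $m^2$. These give $\frac{1+m^2}{2(1-m^2)}$. The larger of the two expressions is smallest at $m=\sqrt3-2$, where both equal $1/\sqrt3$. The positivity used here goes back to Schoenberg (1942) and Welch (1974). To reach large deviations we use the random projection method of Sudakov (1978) and Diaconis and Freedman (1984).

All rates are per iteration, and we do not account for the cost of a step. At fixed $\varepsilon$, our Gaussian bounds determine the optimal value only up to $O(\varepsilon^3)$.

Section 2 contains the preliminaries, and Section 3 a dual description of the rate function. Upper and lower bounds are proved in Sections 4 and 5. Section 6 applies them to the tuning problem, and Section 7 treats HMC as an example.

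## 2 Preliminaries

### 2.1 Notation

The state space $S$ is a complete separable metric space, and $\mathbb R^d$ carries the Euclidean norm. We write $\mu(f)=\int f\,d\mu$, and $R(\cdot\parallel\cdot)$ for relative entropy. The set of probability measures on $S\times S$ with both marginals $\mu$ is $A(\mu)$. The set of bounded 1-Lipschitz functions is $\mathrm{Lip}(S)$, and
$$W_1(\mu,\pi)=\sup_{f\in\mathrm{Lip}(S)}\{\mu(f)-\pi(f)\}.$$
Operators on functions act on $L^2(\pi)$ unless stated otherwise. Throughout, $r=2-\sqrt3$, so that
$$\frac{1+r}{1-r}=\frac{2(1-r^2)}{1+r^2}=\sqrt3. \tag{1}$$

### 2.2 Metropolis-Hastings algorithms and reversible kernels

A kernel $K$ is *reversible* if the pair $(X_0,X_1)\sim\pi\otimes K$ is exchangeable. Expectations involving $X_0$ and $X_1$ refer to this stationary pair.

Every MH kernel is reversible. Conversely, a reversible kernel with a density is an MH kernel whose proposals are always accepted. Exact sampling, $\Pi(x,dy)=\pi(dy)$, is an example. Our upper bounds hold for all reversible kernels, and our lower bounds use only MH kernels.

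Let $f\in L^2(\pi)$, and let $e_f$ be the spectral measure of $f-\pi(f)$ for $K$. The asymptotic variance of $f$ is
$$\sigma_K^2(f)=\int_{[-1,1]}\frac{1+s}{1-s}\,e_f(ds)\in[0,\infty].$$
For $|c|\le a$, define the convex function
$$\Theta(a,c)=\sup_{t\in\mathbb R}\{2t^2(a+c)-a(2t-1)^2\}. \tag{2}$$
When $c<a$, it equals $a\frac{a+c}{a-c}=\frac{2a^2}{a-c}-a$. Jensen's inequality for $e_f$ gives
$$\sigma_K^2(f)\ge\Theta\big(\operatorname{Var}_\pi f,\ \operatorname{Cov}(f(X_0),f(X_1))\big). \tag{3}$$

### 2.3 The rate function and the tuning problem

The rate function is
$$I_K(\mu)=\inf_{\gamma\in A(\mu)}R(\gamma\parallel\mu\otimes K).$$
It is convex and vanishes at $\pi$, and $I_\Pi(\mu)=R(\mu\parallel\pi)$. Under the assumptions of Milinanni and Nyquist (2024a), it governs the large deviations of $L^n$. Our results concern $I_K$ itself and do not need those assumptions.

Let $u$ be measurable and bounded away from $0$ and $\infty$. The variational formula for relative entropy, applied to $\log(u(y)/Ku(x))$, gives
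$$I_K(\mu)\ge\int\log\frac{u}{Ku}\,d\mu. \tag{4}$$

The tuning criterion and its optimal value are
$$\mathcal R_K(\varepsilon)=\inf\{I_K(\mu):W_1(\mu,\pi)\ge\varepsilon\},\qquad \mathcal R_*(\varepsilon)=\sup_{K\text{ reversible}}\mathcal R_K(\varepsilon).$$
We add a superscript $LP$ when $W_1$ is replaced by the Lévy-Prohorov distance.

## 3 A dual description of the rate function

For bounded measurable $g$, let
$$\Lambda_K(g)=\sup_\mu\{\mu(g)-I_K(\mu)\}.$$
The following is a form of the classical variational formula for a principal eigenvalue. We include the proof because we need part (a) without any regularity of $K$.

**Proposition 1.** *Let $K$ be reversible.*

*(a) For every bounded measurable $\psi\ge0$ with $\pi(\psi)>0$,*
$$\Lambda_K(g)\ge\log\mathbb E[\psi(X_0)\psi(X_1)]-\log\pi(\psi^2e^{-g}). \tag{5}$$

*(b) If $K(x,\cdot)\ll\pi$ for all $x$, then $\Lambda_K(g)\le\log\|e^{g/2}Ke^{g/2}\|$.*

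*Proof.* (a) By adding a constant that tends to zero, we may assume that $\psi$ is bounded away from zero. Put $Z=\mathbb E[\psi(X_0)\psi(X_1)]$ and
$$\gamma(dx,dy)=Z^{-1}\psi(x)\psi(y)\,\pi(dx)K(x,dy).$$
By reversibility, both marginals of $\gamma$ equal $\mu=Z^{-1}\psi\,(K\psi)\,\pi$. The density of $\gamma$ with respect to $\mu\otimes K$ is $\psi(y)/K\psi(x)$. Hence, by Jensen's inequality,
$$\mu(g)-I_K(\mu)\ge-\int\log\frac{e^{-g}\psi}{K\psi}\,d\mu\ge-\log\frac{\pi(\psi^2e^{-g})}{Z}.$$

(b) If $I_K(\mu)<\infty$, then $\mu\ll\mu K\ll\pi$. Take $\tau>\|e^{g/2}Ke^{g/2}\|$ and set $u=\sum_{n\ge0}\tau^{-n}(e^gK)^n1$. Then $u\ge1$, $u\in L^2(\pi)$ and $e^gKu\le\tau u$.

For $u_N=u\wedge N$, the ratio $u_N/Ku_N$ is at least $e^g/\tau$ on $\{u\le N\}$ and at least $1$ elsewhere. Applying (4) and letting $N\to\infty$ gives $I_K(\mu)\ge\mu(g)-\log\tau$. ∎

*Remark 1.* Suppose that $K$ is positive semidefinite, as it is for Independent Metropolis-Hastings (Liu, 1996). Then (5) with $\psi=e^g$ gives $\Lambda_K(g)\ge\log\pi(e^g)$. For $g=\log(u/Ku)$ we have $\Lambda_K(g)\le0$ by (4), and so $\mu(g)\le R(\mu\parallel\pi)$.

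Thus $I_K\le I_\Pi$ whenever $I_K$ is the supremum of the bounds (4), as in the representation of Milinanni (2024). This is consistent with the experiment in that paper, which selects exact sampling for every test measure.

## 4 Upper bounds for all reversible samplers

Call $F:S\to\mathbb R^k$ *isotropic* if it has mean zero and identity covariance under $\pi$. The main example is the centred identity map, when $\pi$ has identity covariance on $\mathbb R^d$. Write $X=F(X_0)$ and $Y=F(X_1)$, and define, with the convention $0/0=0$,
$$m_1=\frac1k\mathbb E\langle X,Y\rangle,\qquad m_2=\frac1k\mathbb E\frac{\langle X,Y\rangle^2}{|X||Y|},$$
$$B_K=\min\left\{\frac{1-m_1}{1+m_1},\ \frac{2(1-m_2)}{1+m_2}\right\}. \tag{6}$$
The quantity $B_K$ is a continuous function of $(m_1,m_2)\in[-1,1]\times[0,1]$.

**Lemma 2.** *We have $m_2\ge m_1^2$ and $B_K\le\sqrt3$. Moreover, $B_K=\sqrt3$ only if $(m_1,m_2)=(-r,r^2)$.*

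*Proof.* The first claim follows from the Cauchy-Schwarz inequality and $\mathbb E|X||Y|\le k$. By (1), the first entry of (6) is below $\sqrt3$ if $m_1>-r$. If $m_1\le-r$, then $m_2\ge r^2$. The second entry is then at most $\sqrt3$, with equality only if $m_2=r^2$, which forces $m_1=-r$. ∎

### 4.1 Asymptotic variances

We begin with the variance bound, which shows the mechanism most simply.

**Theorem 3.** *Let $F:S\to\mathbb R^k$ be isotropic and 1-Lipschitz, with $k>81$, and let $K$ be reversible. Then*
$$\sup_f\sigma_K^2(f)\ge\frac{1-9/\sqrt k}{B_K}\ge\frac{1-9/\sqrt k}{\sqrt3},$$
*where the supremum is over 1-Lipschitz $f\in L^2(\pi)$.*

*Proof.* By (3) and the convexity of $\Theta$, the supremum is at least $\Theta(a,c)$ whenever $a$ and $c$ are the average variance and one-step covariance of a random 1-Lipschitz observable. A random coordinate of $F$ gives $\Theta(1,m_1)=\frac{1+m_1}{1-m_1}$.

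For the second entry of (6), take a diagonal matrix with trace zero and entries $\pm1$, except for one zero entry if $k$ is odd. Let $Q$ be its conjugate by a uniformly random orthogonal matrix, and put
$$f_Q(x)=\frac{\langle x,Qx\rangle}{2|x|},\qquad f_Q(0)=0.$$
With $\omega=x/|x|$, we have $|\nabla f_Q|^2=|Q\omega|^2-\frac34\langle\omega,Q\omega\rangle^2\le1$. So $f_Q\circ F$ is 1-Lipschitz.

The orthogonal group acts irreducibly on the traceless symmetric matrices, a space of dimension $(k-1)(k+2)/2$. The covariance of $Q$ on that space is therefore scalar, and
$$\mathbb E_Q[f_Q(x)f_Q(y)]=\frac bk\left(\frac{\langle x,y\rangle^2}{|x||y|}-\frac{|x||y|}k\right),\qquad b=\frac{k\operatorname{tr}Q^2}{2(k-1)(k+2)}\ge\frac{k}{2(k+2)}.$$
The average of $\mathbb Ef_Q(X)^2$ is thus $b(1-1/k)$. The average of $\mathbb Ef_Q(X)f_Q(Y)$ is at least $b(m_2-1/k)$.

If $\tilde X$ is an independent copy of $X$, then $\mathbb E\langle X,\tilde X\rangle^2=k$. Hence the average of $(\mathbb Ef_Q(X))^2$ is at most $\frac bk\mathbb E|\langle X,\tilde X\rangle|\le b/\sqrt k$. Altogether,
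$$b(1-2/\sqrt k)\le a\le b,\qquad a-c\le b(1-m_2),$$
and so
$$\Theta(a,c)\ge b\,\frac{1+m_2-8/\sqrt k}{1-m_2}\ge\Big(1-\frac9{\sqrt k}\Big)\frac{1+m_2}{2(1-m_2)}.\qquad∎$$

### 4.2 Large deviation rates

At a fixed accuracy $\varepsilon$, second moments no longer suffice. We need the joint law of an observable at two consecutive steps.

Consider a sequence $(S_j,\pi_j,K_j,F_j)$, where $K_j$ is reversible, $F_j:S_j\to\mathbb R^{k_j}$ is isotropic and $k_j\to\infty$. Let $H_j$ be the Gram matrix of $(X,Y)$ divided by $k_j$. Since $\mathbb E\operatorname{tr}H_j=2$, along a subsequence we have convergence in law,
$$H_j\Rightarrow H=\begin{pmatrix}U&C\\C&U'\end{pmatrix}. \tag{7}$$

For fixed $p$, call a sequence of $p\times k_j$ matrices $G_j$ *spread* if $G_jG_j^\top$ tends to the identity and the largest column norm of $G_j$ tends to zero.

**Lemma 4.** *Assume (7). For every $p$ there is a deterministic spread sequence such that*
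$$(H_j,G_jX,G_jY)\Rightarrow(H,Z,Z').$$
*Here, given $H$, the pairs $(Z_i,Z_i')$, $i\le p$, are independent with law $\mathcal N(0,H)$.*

*Proof.* Let $G$ have independent $\mathcal N(0,1/k_j)$ entries. For $a,b\in\mathbb R^p$ and a symmetric $2\times2$ matrix $T$, put $M=aX^\top+bY^\top$ and
$$\chi_G(T,a,b)=\mathbb E\big[e^{i\langle T,H_j\rangle+i\langle G,M\rangle}\mid G\big].$$
Inner products and norms of matrices are Hilbert-Schmidt in this proof. The mean of $\chi_G$ is $\mathbb E\exp(i\langle T,H_j\rangle-\|M\|^2/2k_j)$. By (7), it converges to the characteristic function $\chi$ of $(H,Z,Z')$.

Let $\tilde M$ be an independent copy of $M$. Then
$$\operatorname{Var}\chi_G\le\mathbb E\Big|e^{-\|M-\tilde M\|^2/2k_j}-e^{-(\|M\|^2+\|\tilde M\|^2)/2k_j}\Big|\le\frac{\mathbb E|\langle M,\tilde M\rangle|}{k_j}\le\frac{(|a|+|b|)^2}{\sqrt{k_j}}.$$
So the integral of $|\chi_G-\chi|^2$ against a Gaussian measure in $(T,a,b)$ tends to zero in probability. The two conditions defining a spread sequence also hold in probability. Choose realizations $G_j$ along which all three limits hold.

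The laws of $(H_j,G_jX,G_jY)$ are tight, because their first moments are bounded. Every limit point has characteristic function $\chi$. ∎

To cover product targets later, we allow $F_j$ to be Lipschitz only in the following asymptotic sense.

**(L)** For every $p$, every spread sequence and every $\varphi\in\mathrm{Lip}(\mathbb R^p)$, there are uniformly bounded $f_j\in\mathrm{Lip}(S_j)$ such that $f_j-\varphi(G_jF_j)\to0$ in $\pi_j$-probability.

If each $F_j$ is 1-Lipschitz, (L) holds with $f_j=\varphi(G_jF_j)/\max(1,\|G_j\|_{\mathrm{op}})$.

**Proposition 5.** *Assume that (L) holds and that the variables $u_j=|F_j|^2/k_j$ are uniformly integrable. Then, for every bounded sequence $\varepsilon_j>0$,*
$$\limsup_{j\to\infty}\left(\frac{2\mathcal R_{K_j}(\varepsilon_j)}{\varepsilon_j^2}-B_{K_j}\right)\le0.$$

*Proof.* Passing to subsequences, we may assume that (7) holds, that $\varepsilon_j\to\varepsilon\ge0$, and that $\mathcal R_{K_j}(\varepsilon_j)/\varepsilon_j^2$ converges in $[0,\infty]$. By uniform integrability, $\mathbb EU=\mathbb EU'=1$, and $m_1,m_2$ converge to
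$$\bar m_1=\mathbb EC,\qquad\bar m_2=\mathbb E\big[C^2/\sqrt{UU'}\big].$$

*Step 1: two sequences of observables.* Let $[\cdot]_N$ denote truncation to $[-N,N]$. For $z=(z^{(1)},z^{(2)})\in\mathbb R^N\times\mathbb R^N$, with first coordinate $z_1$, consider the two 1-Lipschitz functions
$$\varphi_N(z)=[z_1]_N\qquad\text{and}\qquad\varphi_N(z)=\left[\frac{|z^{(1)}|-|z^{(2)}|}{\sqrt2}\right]_N.$$
In both cases $\varphi_N(Z)$ is centred, by symmetry. As $N\to\infty$,
$$(H,\varphi_N(Z),\varphi_N(Z'))\Rightarrow(H,\xi,\xi'),$$
where, given $H$, the pair $(\xi,\xi')$ is centred Gaussian with covariance
$$\begin{pmatrix}U&C\\C&U'\end{pmatrix}\qquad\text{and}\qquad\frac12\begin{pmatrix}U&C^2/\sqrt{UU'}\\C^2/\sqrt{UU'}&U'\end{pmatrix},$$
respectively. The second case follows from the central limit theorem and the delta method, because the squares of two standard Gaussians with correlation $\varrho$ have covariance $2\varrho^2$.

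Second moments converge as well. Indeed, $|\varphi_N(Z)|\le\sqrt U\,|\zeta_N|$, where $\zeta_N$ is a centred 1-Lipschitz function of a standard Gaussian vector independent of $U$. Gaussian concentration then gives uniform integrability of $\varphi_N(Z)^2$.

Put $(a,c)=(1,\bar m_1)$ in the first case and $(a,c)=(\frac12,\frac12\bar m_2)$ in the second. Thus $\operatorname{Var}(\xi\mid H)=aU$ and $\mathbb E\xi\xi'=c$.

For each $N$, apply Lemma 4 and (L), and subtract the mean of the resulting function, which tends to zero. Then let $N=N_j\to\infty$ slowly enough. We obtain centred $f_j\in\mathrm{Lip}(S_j)$ with
$$\big(u_j(X_0),u_j(X_1),f_j(X_0),f_j(X_1)\big)\Rightarrow(U,U',\xi,\xi'), \tag{8}$$
$$\pi_j(f_j^2)\to a,\qquad\mathbb Ef_j(X_0)f_j(X_1)\to c.$$
If $\varepsilon=0$, we also arrange that $\varepsilon_j\|f_j\|_\infty\to0$.

*Step 2: a lower bound on $\Lambda$.* Let $\Gamma_j(s)=\varepsilon_j^{-2}\Lambda_{K_j}(s\varepsilon_jf_j)$. We claim that for $s>0$ and $t\in\mathbb R$,
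$$\liminf_j\Gamma_j(s)\ge t^2(a+c)-\tfrac a2(2t-s)^2. \tag{9}$$
If $\varepsilon=0$, use $\psi=e^{t\varepsilon_jf_j}$ in (5) and expand both logarithms to second order.

If $\varepsilon>0$, let
$$\Psi(u,x)=\exp\big(t\varepsilon x-\tfrac14\varepsilon^2(2t-s)^2au\big).$$
Conditioning on $H$ gives $\mathbb E[\Psi(U,\xi)^2e^{-s\varepsilon\xi}]=1$. Conditioning on $H$ and then using Jensen's inequality gives
$$\log\mathbb E[\Psi(U,\xi)\Psi(U',\xi')]\ge\varepsilon^2\big(t^2(a+c)-\tfrac a2(2t-s)^2\big).$$
Take continuous, compactly supported functions $0\le\Psi_l\uparrow\Psi$, and use $\psi=\Psi_l(u_j,f_j)$ in (5). Letting $j\to\infty$ by (8), and then $l\to\infty$, proves (9).

Optimizing over $t$ and recalling (2), we get
$$\liminf_j\Gamma_j(s)\ge\Theta(a,c)\,s^2/2. \tag{10}$$

*Step 3: duality.* Fix $0<\sigma^2<\Theta(a,c)$; if $\Theta(a,c)=0$, this case imposes no bound. Suppose that $\mathcal R_{K_j}(\varepsilon_j)\ge b\varepsilon_j^2$ for all large $j$. The convex set
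$$\big\{(\mu(f_j)/\varepsilon_j,\ y)\in\mathbb R^2:\ y\ge I_{K_j}(\mu)/\varepsilon_j^2\big\}$$
is disjoint from $(1,\infty)\times(-\infty,b)$. So there are $\alpha,\beta\ge0$, not both zero, such that $\alpha x-\beta y\le\alpha-\beta b$ on this set. If $\beta=0$, then $\Gamma_j(s)\le s$ for all $s\ge0$. If $\beta>0$, then $s_j=\alpha/\beta$ satisfies
$$\Gamma_j(s_j)\le s_j-b.$$

The function $\Gamma_j$ is convex and nonnegative, with $\Gamma_j(0)=0$. Hence $\Gamma_j(s)$ and $\Gamma_j(s)/s$ are nondecreasing for $s>0$. By (10), for large $j$ we have $\Gamma_j(s)>s$ for all $s\ge3/\sigma^2$. Therefore $\beta>0$ and $s_j\le3/\sigma^2$.

If $s_\infty$ is a limit point of $s_j$, monotonicity and (10) give
$$b\le s_\infty-\frac{\sigma^2s_\infty^2}2\le\frac1{2\sigma^2}.$$
Thus $\lim2\mathcal R_{K_j}(\varepsilon_j)/\varepsilon_j^2\le1/\Theta(a,c)$. The two choices of $(a,c)$ give the two entries of (6). ∎

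The next lemma removes the assumption of uniform integrability. It shows that heavy tails already force a small rate.

**Lemma 6.** *Let $K$ be reversible, and suppose that $\mathcal R_K(\varepsilon)\ge c\varepsilon^2$ with $0<c\varepsilon^2\le1/100$. Then every 1-Lipschitz $g\ge0$ with $\pi(g>0)\le1/16$ satisfies $\pi(g^2)\le10/c$.*

*Proof.* Otherwise we can truncate $g$ and scale it down, so that $g\in\mathrm{Lip}(S)$ and $\pi(g^2)=10/c$. Put $\theta=c\varepsilon$.

If $t=\mu(g)-\pi(g)\ge\varepsilon$, convexity along the segment from $\pi$ to $\mu$ gives $I_K(\mu)\ge(t/\varepsilon)\mathcal R_K(\varepsilon)\ge\theta t$. Consequently,
$$\Lambda_K(\theta g)\le\theta\pi(g)+\theta\varepsilon. \tag{11}$$

Now let $\psi=e^{\theta g}$ and $y=\pi(\psi)-1$. Since $\psi\ge1$, we have $\psi(X_0)\psi(X_1)\ge\psi(X_0)+\psi(X_1)-1$. So (5) gives
$$\Lambda_K(\theta g)\ge\log\frac{1+2y}{1+y}.$$
The right side is increasing in $y$ and is at least $y-\frac32y^2$. Moreover $y\ge y_1+y_2$, where
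$$y_1=\theta\pi(g),\qquad y_2=\tfrac12\theta^2\pi(g^2)=5\theta\varepsilon\le\tfrac1{20}.$$
The Cauchy-Schwarz inequality gives $y_1^2\le y_2/8$. Hence
$$\Lambda_K(\theta g)\ge y_1+y_2-3y_1^2-3y_2^2\ge y_1+\tfrac{19}{40}y_2>\theta\pi(g)+\theta\varepsilon,$$
which contradicts (11). ∎

**Theorem 7.** *For all $\bar\varepsilon,\delta>0$ there is $k_0=k_0(\bar\varepsilon,\delta)$ with the following property. Let $\pi$ admit an isotropic 1-Lipschitz map $F:S\to\mathbb R^k$ with $k\ge k_0$. Then every reversible kernel $K$ satisfies*
$$\mathcal R_K(\varepsilon)\le(B_K+\delta)\frac{\varepsilon^2}2\le(\sqrt3+\delta)\frac{\varepsilon^2}2,\qquad0<\varepsilon\le\bar\varepsilon.$$
*In particular, this holds for every target on $\mathbb R^d$, $d\ge k_0$, with identity covariance.*

*Proof.* Otherwise there is a sequence of counterexamples with $k_j\to\infty$. Lemma 6 applies to each of them, with
$$c=\min\{\delta/2,\ 1/(100\bar\varepsilon^2)\},\qquad g_j=(|F_j|-4\sqrt{k_j})_+.$$
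Since $u_j\le32+2g_j^2/k_j$ and $\pi_j(g_j^2)/k_j\to0$, the $u_j$ are uniformly integrable. This contradicts Proposition 5. The second inequality is Lemma 2. ∎

**Corollary 1.** *In the setting of Theorem 7, suppose that $k_j\to\infty$, that $\varepsilon_j$ is bounded, and that $2\mathcal R_{K_j}(\varepsilon_j)/\varepsilon_j^2\to\sqrt3$. If $|F_j|^2/k_j\to1$ in probability, then the angle $\vartheta$ between $F_j(X_0)$ and $F_j(X_1)$ tends to $\arccos(\sqrt3-2)$ in probability.*

*Proof.* By Theorem 7, $B_{K_j}\to\sqrt3$. The proof of Lemma 2 and compactness then give $(m_1,m_2)\to(-r,r^2)$. Therefore
$$\mathbb E\Big[\frac{|X||Y|}{k_j}(\cos\vartheta+r)^2\Big]\le m_2+2rm_1+r^2\to0.\qquad∎$$

*Remark 2.* Since $S$ and $F$ are arbitrary, Theorem 7 also covers discrete spaces and reversible samplers with auxiliary variables.

Reversibility cannot be dropped. If $\pi$ is nonatomic, identify $(S,\pi)$ with the uniform measure on the circle by a Borel isomorphism, and let $K$ be an irrational rotation. Then $I_K(\mu)$ is finite only when $\mu$ is invariant, that is, only when $\mu=\pi$.

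## 5 Lower bounds

We say that $\pi$ on $\mathbb R^d$ has *gap at least* $\lambda>0$ if
$$\lambda\operatorname{Var}_\pi f\le\pi(|\nabla f|^2)$$
for all locally Lipschitz $f\in L^2(\pi)$. The next result passes from variances to rates, with an error that does not depend on the dimension. It uses the perturbation method for tilted kernels, as in Lezaud (1998).

**Proposition 8.** *Let $\pi$ have gap at least $\lambda$, and let $K$ be reversible with $K(x,\cdot)\ll\pi$ for all $x$. Suppose that*
$$\|K-\Pi\|\le\beta<1,\qquad\|K\|_{L^{q'}(\pi)\to L^q(\pi)}\le1,\qquad\sup_{f\in\mathrm{Lip}(\mathbb R^d)}\sigma_K^2(f)\le v,$$
*where $2<q<\infty$ and $q'$ is the conjugate exponent. Then, for all $\varepsilon>0$,*
$$\mathcal R_K(\varepsilon)\ge\frac{\varepsilon^2}{2v}-C\varepsilon^3,\qquad C=C(\lambda,\beta,q,v).$$

*Proof.* Let $f\in\mathrm{Lip}(\mathbb R^d)$ be centred. The gap implies $\pi(e^{sf})\le3$ for $|s|\le\sqrt\lambda$ (Bobkov and Ledoux, 1997). Define $w$ by $1/w=1/2-1/q$, and put $z_0=2\sqrt\lambda/w$. By Hölder's inequality, the entire family of operators $T(z)=e^{zf/2}Ke^{zf/2}$ satisfies
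$$\|T(z)\|\le\|e^{zf/2}\|_{L^w(\pi)}^2\le3,\qquad|z|\le z_0.$$
The Schwarz lemma gives $\|T(z)-K\|\le4|z|/z_0$. This is at most $(1-\beta)/4$ when $|z|\le z_1:=(1-\beta)z_0/16$.

For such $z$, the circle of radius $(1-\beta)/2$ around $1$ lies in the resolvent set of $T(z)$. It encloses a single simple eigenvalue $\tau(z)$, which is analytic in $z$ (Kato, 1976, Chapter VII). For real $z$, the rest of the spectrum lies within $(1-\beta)/4$ of $[-\beta,\beta]$, so $\tau(z)=\|T(z)\|$.

The coefficient of $z$ in $\tau$ is $\pi(f)=0$. The coefficient of $z^2$ is
$$\tfrac14\langle f,(1+K)f\rangle+\tfrac14\big\langle(1+K)f,(1-K)^{-1}(1+K)f\big\rangle=\tfrac12\sigma_K^2(f).$$
Cauchy's estimates and Proposition 1(b) now give
$$\Lambda_K(\theta f)\le\tau(\theta)-1\le v\theta^2/2+C_1\theta^3,\qquad0\le\theta\le z_1/2,$$
where $C_1$ depends only on $z_1$. Taking the supremum over $f$,
$$I_K(\mu)\ge\theta W_1(\mu,\pi)-v\theta^2/2-C_1\theta^3.$$
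For $\varepsilon\le vz_1/2$, choose $\theta=\varepsilon/v$. For larger $\varepsilon$, the claim is trivial once $C$ is large enough. ∎

Let $\pi\propto e^{-V}$ with $V$ smooth. Put $\mathcal L=-\Delta+\nabla V\cdot\nabla$. Then $P_t=e^{-t\mathcal L}$ is the semigroup of the Langevin diffusion $dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dW_t$.

**Theorem 9.** *Let $V$ be smooth and even. Suppose that $\pi$ has gap at least $\lambda$, that*
$$2\lambda\operatorname{Var}_\pi f\le\pi(|\nabla f|^2)\quad\text{for even }f, \tag{12}$$
*and that $\pi$ satisfies the log-Sobolev inequality $\operatorname{Ent}_\pi(f^2)\le2C_{LS}\,\pi(|\nabla f|^2)$.*

*Let $K_*$ run the Langevin diffusion for time $t=\lambda^{-1}\log(2+\sqrt3)$ and then replace the state by its negative. Then $K_*$ is an MH kernel, and*
$$\sigma_{K_*}^2(f)\le\frac{\pi(|\nabla f|^2)}{\sqrt3\,\lambda},\qquad\mathcal R_{K_*}(\varepsilon)\ge\frac{\sqrt3}2\lambda\varepsilon^2-C\varepsilon^3,$$
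*where $C$ depends only on $\lambda$ and $C_{LS}$.*

*Proof.* The sign change commutes with $P_t$, so $K_*$ is reversible, and it has a density. It acts as $-P_t$ on odd functions and as $P_t$ on even functions. Split a centred $f$ into its odd and even parts $f_o$ and $f_e$. Then
$$\sigma_{K_*}^2(f)=\langle f_o,\tanh(t\mathcal L/2)f_o\rangle+\langle f_e,\coth(t\mathcal L/2)f_e\rangle.$$
We have $\mathcal L\ge\lambda$ on odd functions and $\mathcal L\ge2\lambda$ on centred even functions. Both $s^{-1}\tanh(ts/2)$ and $s^{-1}\coth(ts/2)$ decrease in $s>0$. Since $e^{-t\lambda}=r$, identity (1) gives
$$\frac{\tanh(t\lambda/2)}\lambda=\frac{\coth(t\lambda)}{2\lambda}=\frac1{\sqrt3\,\lambda}.$$
This proves the variance bound.

Next, $\|K_*-\Pi\|\le r$. Gross's theorem gives $\|P_t\|_{L^{q'}\to L^q}\le1$ for $q=1+e^{t/C_{LS}}$ (Bakry et al., 2014, Section 5.2). Proposition 8 completes the proof. ∎

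*Remark 3.* The assumptions hold for every smooth even $V$ with $\nabla^2V\ge\lambda$. The gap and the log-Sobolev inequality follow from the Bakry-Émery criterion. Inequality (12) is due to Cordero-Erausquin, Fradelizi and Maurey (2004).

## 6 Tuning over all Metropolis-Hastings algorithms

### 6.1 Product targets

Let $\rho$ have a smooth positive density on $\mathbb R$, and let $\pi=\rho^{\otimes d}$. Define
$$\lambda=\inf_{g\in C_c^\infty(\mathbb R)}\frac{\rho(g'^2)}{\operatorname{Var}_\rho g},\qquad\lambda_\infty=\lim_{N\to\infty}\ \inf_{g\in C_c^\infty(\{|x|>N\})}\frac{\rho(g'^2)}{\rho(g^2)},$$
where $g\ne0$. Then $\lambda$ is the spectral gap of the one-dimensional generator. By Persson's characterization (Persson, 1960), $\lambda_\infty\in[\lambda,\infty]$ is the bottom of its essential spectrum.

Let $\underline{\mathcal G}$ and $\overline{\mathcal G}$ be the lower and upper limits of the optimal gain $\mathcal R_*(\varepsilon)/\mathcal R_\Pi(\varepsilon)$ as $d\to\infty$ and $\varepsilon\to0$ jointly, at arbitrary relative speeds.

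**Theorem 10.** *Assume that $\lambda>0$. Then $2\mathcal R_\Pi(\varepsilon)/\varepsilon^2\to\lambda$ in this limit, and the following hold.*

*(a) $1\le\underline{\mathcal G}\le\overline{\mathcal G}\le\min\{\sqrt3,\ \lambda_\infty/\lambda\}$.*

*(b) If $\lambda<\lambda_\infty$, then $\underline{\mathcal G}>1$. Thus exact sampling is asymptotically optimal if and only if $\lambda=\lambda_\infty$.*

*(c) If $\rho$ is even and satisfies (12) and a log-Sobolev inequality, then $\underline{\mathcal G}=\overline{\mathcal G}=\sqrt3$.*

*Proof.* The gap tensorizes, so Proposition 8 gives $\mathcal R_\Pi(\varepsilon)\ge\lambda\varepsilon^2/2-C\varepsilon^3$ in every dimension.

(a) Let $g$ be a nonzero function in $C_c^\infty(\mathbb R)$, shifted and scaled to have mean zero and variance one. Put $\ell^2=\rho(g'^2)$ and $F(x)=(g(x_1),\dots,g(x_d))$. Then $F$ is isotropic and $|F|^2/d$ is bounded. We verify (L) for the metric $\ell|x-y|$.

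Let $G=G_d$ be a spread sequence, with columns $G^i$. The Jacobian $D(x)$ of $GF$ satisfies
$$D(x)D(x)^\top=\sum_ig'(x_i)^2G^i(G^i)^\top.$$
This matrix has mean $\ell^2GG^\top$. Its entries have variance at most $\|g'\|_\infty^4\sum_i|G^i|^4$, which tends to zero. Hence $\|D(x)\|_{\mathrm{op}}\le\ell+o(1)$ on sets $E_d$ with $\pi(E_d)\to1$. Also,
$$\|D(x)-D(y)\|_{\mathrm{op}}\le\|g''\|_\infty\max_i|G^i|\,|x-y|.$$

Let $\varphi\in\mathrm{Lip}(\mathbb R^p)$ and $x,y\in E_d$. If $\ell|x-y|\le2\|\varphi\|_\infty$, the last two bounds give
$$|\varphi(GF(x))-\varphi(GF(y))|\le(\ell+o(1))|x-y|.$$
For more distant points, this inequality is trivial. Extend $\varphi\circ GF$ from $E_d$ to $\mathbb R^d$ with the same Lipschitz constant and the same bound, and divide by $1+o(1)$. This proves (L).

Proposition 5 now gives, for the Euclidean metric and uniformly over reversible $K$,
$$2\mathcal R_K(\varepsilon)/\varepsilon^2\le\ell^2B_K+o(1). \tag{13}$$
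We can choose $\ell^2$ arbitrarily close to $\lambda$. For $K=\Pi$ we have $m_1=0$, so $B_\Pi\le1$, and the limit for $\mathcal R_\Pi$ follows. For general $K$, Lemma 2 gives $\overline{\mathcal G}\le\sqrt3$.

Suppose next that $\lambda_\infty<\infty$, and fix $N$ and $\delta>0$. Choose $g_0\in C_c^\infty(\{|x|>N\})$ with $\rho(g_0'^2)\le(\lambda_\infty+\delta)\rho(g_0^2)$. Taking absolute values and mollifying, we may choose $g_0\ge0$.

Let $\eta=\rho(|x|>N)$, so that $\rho(g_0)^2\le\eta\,\rho(g_0^2)$. The normalized version $g$ of $g_0$ then satisfies
$$\ell^2\le\frac{\lambda_\infty+\delta}{1-\eta},\qquad m_1\ge-\frac{\eta}{1-\eta}\quad\text{for every }K.$$
Letting $N\to\infty$ and $\delta\to0$ in (13) gives $\overline{\mathcal G}\le\lambda_\infty/\lambda$. The bound $\underline{\mathcal G}\ge1$ holds because $\Pi$ is reversible.

(b) Now $\lambda$ is an isolated eigenvalue. It is simple, because the weighted Wronskian of two eigenfunctions is constant and integrable, hence zero. Let $g_1$ be a normalized eigenfunction.

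Splitting $\mathbb R$ according to a median of $g_1$, choose $h:\mathbb R\to\{-1,1\}$ with $\rho(h)=0$ and $\rho(hg_1)>0$. Define
$$P(x,dy)=\big(1-\tfrac13h(x)h(y)\big)\rho(dy),\qquad K=P^{\otimes d}.$$
There is $v_1<1/\lambda$ such that, for all centred $g$,
$$\sigma_P^2(g)=\rho(g^2)-\tfrac12\rho(gh)^2\le v_1\,\rho(g'^2).$$
Otherwise there would be centred functions with $\rho(g'^2)=\lambda$, $\rho(g^2)\to1$ and $\rho(gh)\to0$. Since $\lambda$ is isolated and simple, a subsequence would converge to $\pm g_1$, contradicting $\rho(hg_1)>0$.

Decompose a centred $f$ on $\mathbb R^d$ into its Hoeffding components $f_J$, $\emptyset\ne J\subset\{1,\dots,d\}$. Each $f_J$ depends only on the coordinates in $J$ and is centred in each of them. The corresponding subspaces are orthogonal and invariant under both $K$ and $\mathcal L$.

When $|J|\ge2$, we have $K\le1/9$ and $\mathcal L\ge2\lambda$ on the subspace, so $\sigma_K^2(f_J)\le\frac5{8\lambda}\pi(|\nabla f_J|^2)$. Summing over $J$,
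$$\sigma_K^2(f)\le v\,\pi(|\nabla f|^2),\qquad v=\max\Big\{v_1,\frac5{8\lambda}\Big\}<\frac1\lambda.$$

The operator $K$ is the conditional expectation given the signs $h(x_i)$, followed by the noise operator on $\{-1,1\}^d$ with correlation $-1/3$. Hence $\|K-\Pi\|\le1/3$, and the hypercontractive inequality of Bonami (1970) gives $\|K\|_{L^{4/3}\to L^4}\le1$. Proposition 8 yields $\underline{\mathcal G}\ge1/(v\lambda)>1$.

(c) The log-Sobolev inequality tensorizes. To see that (12) does too, decompose a centred even function according to its parity in each coordinate. Each component is either odd in at least two coordinates or even in all of them. In both cases $\mathcal L\ge2\lambda$ on that component. Theorem 9 now gives $\underline{\mathcal G}\ge\sqrt3$. ∎

*Remark 4.* Both extremes occur. The logistic distribution has $\lambda=\lambda_\infty=1/4$, so its gain is $1$.

The mixture $\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ with $a\ge1$ has gain $\sqrt3$. Indeed, its gap on even functions is at least $1$ by the Gaussian Poincaré inequality, while the function $x$ shows that $\lambda\le1/(1+a^2)\le1/2$. It satisfies a log-Sobolev inequality because its potential is a bounded perturbation of a strongly convex one.

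### 6.2 The Lévy-Prohorov ball

With $A^\delta$ the $\delta$-neighbourhood of $A$, the Lévy-Prohorov distance is
$$\operatorname{dist}_{LP}(\mu,\pi)=\inf\{\delta>0:\mu(A)\le\pi(A^\delta)+\delta\text{ for all Borel }A\}.$$
It tests indicator functions, and reversible chains gain little on small sets. Write $\mathrm{kl}(q,p)$ for the relative entropy of the Bernoulli law with mean $q$ with respect to the one with mean $p$.

**Lemma 11.** *Let $K$ be reversible, $p=\pi(A)\in(0,\frac12)$ and $q\in[0,\frac12)$. There is $\mu$ with $\mu(A)=q$ and*
$$I_K(\mu)\le\mathrm{kl}(2q,2p)-\mathrm{kl}(q,p)\le\frac{\mathrm{kl}(q,p)}{1-2\max(p,q)}.$$

*Proof.* Let $N=1_A(X_0)+1_A(X_1)$. Both $\{N=0\}$ and $\{N\ge1\}$ have positive probability. For $q>0$ we can therefore choose $t$ such that $N$ has mean $2q$ under $\gamma\propto e^{tN}\,\pi\otimes K$. Since $e^{tN}\ge1+N(e^t-1)$,
$$R(\gamma\parallel\pi\otimes K)\le2qt-\log\big(1+2p(e^t-1)\big)\le\mathrm{kl}(2q,2p).$$
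For $q=0$, conditioning on $\{N=0\}$ gives the same bound.

By reversibility, the two marginals of $\gamma$ are equal. Call them $\mu$, so that $\mu(A)=q$. The chain rule gives $I_K(\mu)\le R(\gamma\parallel\pi\otimes K)-R(\mu\parallel\pi)$, and $R(\mu\parallel\pi)\ge\mathrm{kl}(q,p)$. This proves the first inequality.

As functions of $q$, both $\mathrm{kl}(2q,2p)-\mathrm{kl}(q,p)$ and $\mathrm{kl}(q,p)$ vanish at $p$ together with their first derivatives. The ratio of their second derivatives is $1/(1-2q)$, which proves the second inequality. ∎

**Theorem 12.** *Let $\pi$ be a Gaussian measure on $\mathbb R^d$ whose covariance has largest eigenvalue $s^2>0$. Uniformly in $d$ and in the other eigenvalues,*
$$\frac{\mathcal R_*^{LP}(\varepsilon)}{\mathcal R_\Pi^{LP}(\varepsilon)}\to1\qquad\text{as }\max(s,\varepsilon)\to0.$$

*Proof.* Let $\Phi$ be the standard normal distribution function, and put $h=\varepsilon/s$. Let $D$ be the minimum of $\mathrm{kl}(q,p)$ over the pairs
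$$p=\Phi(b),\qquad q=\Phi(b+h)+\varepsilon\le1,$$
and let $(p,q)$ be a minimizer.

The Gaussian isoperimetric inequality states that $\pi(A^\delta)\ge\Phi(\Phi^{-1}(\pi(A))+\delta/s)$, with equality for half-spaces orthogonal to a top eigenvector. If $\operatorname{dist}_{LP}(\mu,\pi)\ge\varepsilon$, then for each $\delta<\varepsilon$ some set has $\mu(A)>\pi(A^\delta)+\delta$. Use $R(\mu\parallel\pi)\ge\mathrm{kl}(\mu(A),\pi(A))$ and let $\delta\uparrow\varepsilon$. Lower semicontinuity of $\mathrm{kl}$ on $[0,1]^2$ gives $\mathcal R_\Pi^{LP}(\varepsilon)\ge D$.

It suffices to show that $\min(q,1-p)\to0$. Indeed, Lemma 11, applied to the extremal half-space of mass $p$ or to its complement, then gives $\mathcal R_K^{LP}(\varepsilon)\le(1+o(1))D$ uniformly in $K$.

Suppose instead that $q\ge\eta$ and $p\le1-\eta$ along a sequence, for some $\eta>0$. Then $[b,b+h]$ meets a fixed compact interval. By Pinsker's inequality,
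$$D\ge c\min(h,1)^2\qquad\text{for some }c=c(\eta)>0. \tag{14}$$
Passing to a subsequence, we are in one of two cases.

*Case $h\le1$.* Compare with a fixed $b'<-1$, and use $\mathrm{kl}(q,p)\le(q-p)^2/(p(1-p))$. This gives
$$\frac D{h^2}\le\frac{(\Phi'(b'+1)+s)^2}{\Phi(b')\Phi(-b')}.$$
The right side tends to zero as $s\to0$ and then $b'\to-\infty$. This contradicts (14).

*Case $h>1$.* Compare with the $b'$ for which $\Phi(b'+h)=\varepsilon$. This gives
$$D\le2\varepsilon\log\frac1{\Phi(b')}\le C\varepsilon\Big(h^2+\log\frac1\varepsilon\Big).$$
Together with (14), it forces $h^2\ge c'/\varepsilon$, and hence $D\le C'\varepsilon h^2$.

On the other hand, $q\le1$ implies $b+h\le\sqrt{2\log(1/\varepsilon)}\le h/2$ for small $\varepsilon$. Thus $p\le e^{-h^2/8}$ and $D\ge\eta h^2/8-\log2$, a contradiction. ∎

Theorem 12 makes no claim for Gaussian targets whose variance stays of order one.

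## 7 An illustrative example: tuning Hamiltonian Monte Carlo

Let $\pi=\mathcal N(0,I_d)$. The transport inequality of Talagrand (1996), which is an equality for translations, gives $\mathcal R_\Pi(\varepsilon)=\varepsilon^2/2$.

Exact HMC with unit mass matrix, full momentum refreshment and integration time $\tau\in(0,\pi)$ has the kernel
$$K_\tau(x,\cdot)=\mathcal N\big(x\cos\tau,\ \sin^2\tau\,I_d\big).$$
The time $\tau=\pi/2$ is exact sampling.

**Corollary 2.** *Let the target be $\mathcal N(0,I_d)$, and let $d\to\infty$ and $\varepsilon\to0$. For each fixed $\tau$,*
$$\frac{\mathcal R_{K_\tau}(\varepsilon)}{\mathcal R_\Pi(\varepsilon)}\to B(\tau):=\min\left\{\tan^2\frac\tau2,\ \frac{2\sin^2\tau}{1+\cos^2\tau}\right\}.$$
*Moreover, $\mathcal R_*(\varepsilon)/\mathcal R_\Pi(\varepsilon)\to\sqrt3=B(\tau_*)$, where $\tau_*=\arccos(\sqrt3-2)$. Thus $K_{\tau_*}$ is asymptotically optimal among all reversible kernels.*

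*Proof.* Put $c=\cos\tau$. For $F(x)=x$ we have $m_1=c$ and $m_2\ge c^2$. So $B_{K_\tau}\le B(\tau)$, and Theorem 7 gives both upper bounds.

On Hermite polynomials of degree $n$, the operator $K_\tau$ acts as $c^n$ and $\mathcal L$ acts as $n$. Hence, for 1-Lipschitz $f$,
$$\sigma_{K_\tau}^2(f)\le\max_{n\ge1}\frac{1+c^n}{n(1-c^n)}=\frac1{B(\tau)}.$$
The maximum is attained at $n=1$ or $n=2$, by the monotonicity used in Theorem 9.

Finally, $\|K_\tau-\Pi\|=|c|$, and Gaussian hypercontractivity gives $\|K_\tau\|_{L^{q'}\to L^q}\le1$ whenever $(q-1)|c|\le1$. Proposition 8 gives the matching lower bounds. ∎

The bound of Theorem 7 is therefore attained, to leading order as $\varepsilon\to0$, at every value of $m_1\in(-1,1)$. The expected squared jump distance equals $2d(1-m_1)$. Increasing it improves the best attainable rate only up to the value $2(3-\sqrt3)d\approx2.54\,d$. Beyond that value the best attainable rate decreases, and it tends to zero as the jump distance approaches its maximum $4d$.
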